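\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimally conditioned weighting operators for sparsity regularization: a sharp resolution law for elliptic equations with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

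\begin{document}
\maketitle

\begin{abstract}
Elvetun, Nielsen and Sudheer proved that weighted basis pursuit recovers a single source when the weights are the column norms of $\BB\AAA$. Here $\AAA$ is the forward operator and $\BB$ is almost arbitrary. They asked how $\BB$ should be designed for a given $\AAA$, one concern being error amplification.

We answer this question for source identification from boundary data. The equation may be any second order elliptic equation in divergence form with smooth coefficients, and the data may be recorded on any open part of the boundary. For each small $\delta$ we construct one operator $\BB$ whose weights recover every collection of point sources and sinks with mutual distances at least $\delta$.

We also determine the price of this resolution. The logarithm of the smallest possible ratio between the largest and the smallest weight has order $\delta^{-2}$ in the plane, and order $\delta^{-2}/\log(1/\delta)$ in every higher dimension. Our operators attain these orders. No continuous weight does better, even if only one source and one sink are to be recovered.
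\end{abstract}

\section{Introduction}

Suppose that a sparse vector $\xx^*$ is to be found from its image under a matrix $\AAA$ with a large null space, and that we solve
\begin{equation}\label{eq:discrete}
\min_{\xx}\|\WW\xx\|_1\quad\text{subject to}\quad \AAA\xx=\AAA\xx^*,
\end{equation}
where $\WW$ is diagonal with positive entries $w_i$. In inverse source problems, equal weights tend to move the sources toward the sensors. Elvetun and Nielsen \cite{EN1,EN2,EN3} removed this bias with weights built from $\AAA^\dagger\AAA$. Elvetun, Nielsen and Sudheer \cite{ENS} then showed that the pseudo inverse can be replaced by any matrix $\BB$. With
\begin{equation}\label{eq:wi}
w_i=\|\BB\AAA\ee_i\|_2,
\end{equation}
problem \eqref{eq:discrete} recovers every basis vector, provided that no two columns of $\BB\AAA$ are parallel \cite[Theorem 3.1]{ENS}. A related single source theorem for the Helmholtz equation is \cite[Proposition 5.9]{PTTW}, and weights for total variation penalties are studied in \cite{EN4}.

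For several sources, the theorems in \cite{ENS} assume that a dual certificate exists, that certain vectors have disjoint supports, or that the images of the sources are almost parallel. The pre-orthogonalizer proposed there is built from the unknown support, and the design of $\BB$ from $\AAA$ is left as an open question. Super-resolution theory gives recovery of separated sources for Fourier data \cite{CF} and for kernels whose normalized correlations decay sufficiently fast \cite{BLPF,PKP}. It does not say how to produce such decay from boundary data. Weights also appear in one-dimensional results for positive sources \cite{SRR}, and they can be tuned numerically to a verifiable sufficient condition \cite[Section 4.4]{JN}. For the Laplacian, point sources can be computed by an algebraic method \cite{EH}.

We treat a class of problems which contains the model problem of \cite{ENS}, and strengthen the single source theorem in two ways. First, a suitable $\BB$, chosen without knowledge of the sources, recovers any number of $\delta$-separated sources and sinks. The coefficients may be variable and anisotropic. Second, we find the optimal order of $\log\cond(\WW)$ as a function of $\delta$, for each operator in the class and in each dimension. We are not aware of an earlier result of this type. The order in three dimensions differs from that in two, and Gaussian peak functions do not attain it.

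Some structure of $\AAA$ is needed to go beyond one source. A $2\times3$ matrix whose null space is spanned by $(1,1,1)$ has no parallel columns. Still, whatever the weights are, \eqref{eq:discrete} fails for positive sources at the two most heavily weighted indices.

Section \ref{sec:weighting} introduces the problem and the weights. The two main theorems are in Section \ref{sec:analysis}, and Section \ref{sec:consequences} transfers the recovery result to matrices and noisy data. Two longer proofs are placed in the appendices.

\section{Weighting and motivation}\label{sec:weighting}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with connected boundary, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. The sources lie in a compact set $K\subset\Omega$ with nonempty interior. We observe $u|_\Gamma$, where
\begin{equation}\label{eq:pde}
Lu:=-\dv(\sigma\nabla u)+qu=\mu\ \text{ in }\Omega,\qquad
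\sigma\nabla u\cdot\nn=0\ \text{ on }\partial\Omega .
\end{equation}
The coefficients are real and smooth on $\R^d$, and the matrix $\sigma$ is symmetric and positive definite. We assume that zero is not an eigenvalue of \eqref{eq:pde}. The experiments in \cite{ENS} concern the unit square with $\sigma=I$, $q=\pm1$ and $\Gamma=\partial\Omega$.

For $c\in L^2(\Gamma)$, let $h_c\in H^1(\Omega)$ solve $Lh_c=0$ with conormal derivative $c$ on $\Gamma$ and zero elsewhere. This function is smooth in $\Omega$. By Green's formula, the forward operator $\AAA\mu=u|_\Gamma$ satisfies
\begin{equation}\label{eq:reciprocity}
(\AAA\mu,c)_{L^2(\Gamma)}=\int_K h_c\,d\mu .
\end{equation}
We use \eqref{eq:reciprocity} to define $\AAA$ on all finite signed measures on $K$, so that all source grids are covered at once.

A weighting operator is a map $\BB:L^2(\Gamma)\to\R^p$ of the form $\BB y=((y,c_i))_{i=1}^p$. We put $\CC=\BB\AAA$ and call the functions $h_{c_i}$ the rows of $\CC$. If $\delta_x$ is the unit point mass at $x$, then \eqref{eq:wi} becomes
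\begin{equation}\label{eq:w}
w(x)=\|\CC\delta_x\|_2=\Big(\sum_{i=1}^p h_{c_i}(x)^2\Big)^{1/2}.
\end{equation}
For any positive continuous function $w$ on $K$, we write
\[
\|\mu\|_w=\int_K w\,d|\mu|,\qquad \cond(w)=\frac{\max_K w}{\min_K w},
\]
and study the basis pursuit problem
\begin{equation}\label{eq:bp}
\min_\mu\|\mu\|_w\quad\text{subject to}\quad\AAA\mu=\AAA\mu^*.
\end{equation}
A measure $\mu^*=\sum_{j=1}^s\mu_j\delta_{x_j}$ on $K$ is \emph{$\delta$-separated} if $|x_i-x_j|\ge\delta$ for $i\ne j$. No condition is imposed on $s$, or on the signs and sizes of the $\mu_j$.

\subsubsection*{Motivating example}
Let $\sigma=I$, let $q$ be constant and let $\lambda$ be large. Given $z\ne0$, choose $\eta\perp z$ with $|\eta|^2=\lambda^2|z|^2-q$. Then $h_z(x)=\exp((\lambda z+i\eta)\cdot x-\lambda|z|^2/2)$ satisfies $Lh_z=0$ and
\[
|h_z(x)|=e^{\lambda|x|^2/2}\,e^{-\lambda|x-z|^2/2}.
\]
Relative to the weight $e^{\lambda|x|^2/2}$, there is thus a peak of width $\lambda^{-1/2}$ at $z$. This suggests that resolution $\delta$ can be bought with $\log\cond(w)\approx\delta^{-2}$.

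In the plane there are two choices of $\eta$, and this guess turns out to be sharp. For $d\ge3$ there is a whole sphere of choices. Interference between them leaves room for narrower peaks.

\section{Analysis}\label{sec:analysis}

Define
\[
\Lambda(\delta)=\begin{cases}\delta^{-2},&d=2,\\ \delta^{-2}/\log(1/\delta),&d\ge3.\end{cases}
\]
Unless otherwise stated, the positive constants $c$, $C$ and $\delta_0$ depend only on $\Omega$, $K$, $\sigma$ and $q$.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,\delta_0)$ there is a weighting operator $\BB$ whose weight \eqref{eq:w} is positive on $K$ and has the following properties.
\begin{enumerate}[(i)]
\item Every $\delta$-separated measure $\mu^*$ is the unique solution of \eqref{eq:bp}. This remains true if the constraint is relaxed to $\CC\mu=\CC\mu^*$.
\item $\log\cond(w)\le C\Lambda(\delta)$.
\item If $\Gamma=\partial\Omega$, then $\log(\|\BB\|/\min_K w)\le C\Lambda(\delta)$.
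\end{enumerate}
\end{theorem}

The converse holds for all weights, whether or not they have the form \eqref{eq:w}.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,\delta_0)$, and let $w$ be positive and continuous on $K$. Assume that $\mu^*=\delta_x-\delta_{x'}$ solves \eqref{eq:bp} whenever $x,x'\in K$ and $|x-x'|=\delta$. Then
\[
\log\cond(w)\ge c\Lambda(\delta).
\]
\end{theorem}

\subsubsection*{Remark}
It follows that no continuous weight works without a separation condition. Moreover, about $\delta^{-d}$ sources cost no more than two, up to a constant in the exponent.

The quotient $\|\BB\|/\min_K w$ compares the worst response of $\BB$ to unit noise with its weakest response to a unit source. It is at least $\cond(w)/\max_K\|\AAA\delta_x\|$. For complete boundary data, the least possible error amplification in this sense therefore also lies between $e^{c\Lambda(\delta)}$ and $e^{C\Lambda(\delta)}$.

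\medskip
Fix a compact set $K'\subset\Omega$ which is the closure of a smooth open neighborhood of $K$. Our first lemma plays the role of the disjoint support condition in \cite[Theorem 3.5]{ENS}. Building a certificate from weakly interacting peaks goes back to \cite{CF}. We adjust the centers of the peaks by a fixed point argument.

\begin{lemma}\label{lem:certificate}
Given $b,r\in(0,1/3)$ and $C_0\ge1$, there is an $\varepsilon>0$ with the following property. Let $x_1,\dots,x_s\in K$ be distinct, let $k_j\in\R^d$, and let $T_j$ be invertible matrices with $x_j+T_jX\in K'$ for $|X|\le1$. Put
\[
\|f\|_{(j)}=\big\|e^{-ik_j\cdot X}f(x_j+T_jX)\big\|_{C^2(|X|\le1)},\qquad
E_j=\{x_j+T_jX:|X|\le2r\}.
\]
Assume that $P_{j,Z}\in C^2(K';\mathbb C)$ depends continuously on $Z\in\R^d$, $|Z|\le r$, and that for all $j$ and all such $Z,Z_1,\dots,Z_s$:
\begin{enumerate}[(a)]
\item $\|P_{j,Z}\|_{(j)}\le C_0$, and $|P_{j,Z}(x_j+T_jX)|^2$ is within $\varepsilon$ of $f_j(X-Z)$ in $C^2(|X|\le2r)$. Here $f_j(0)=1$, $\nabla f_j(0)=0$ and $-C_0I\le\nabla^2f_j\le-bI$ on $|X|\le3r$.
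\item $|P_{j,Z}|\le1-b$ on $K\setminus E_j$.
\item $\sum_{i\ne j}\|P_{i,Z_i}\|_{(j)}\le\varepsilon$, and $\min_l\sum_{i\ne l}|P_{i,Z_i}(x)|\le\varepsilon$ for every $x\in K$.
\end{enumerate}
Then, for any signs $\varsigma_j=\pm1$, there is a function $G=\sum_j\alpha_jP_{j,Z_j}$, $\alpha_j\in\mathbb C$, with $G(x_j)=\varsigma_j$ for all $j$ and $|G|<1$ at all other points of $K$.
\end{lemma}

\begin{proof}
The implied constants depend only on $b,r,C_0$ and $d$. For parameters $Z_j\in\R^d$ and $\beta_j\in\mathbb C$ with
\begin{equation}\label{eq:box}
|Z_j|\le\sqrt\varepsilon,\qquad|\beta_j-\varsigma_j|\le\sqrt\varepsilon,\qquad j=1,\dots,s,
\end{equation}
define $G$ by $\alpha_j=\beta_j/P_{j,Z_j}(x_j)$. By (a), $|\alpha_j|=1+O(\sqrt\varepsilon)$. By (a) and (c), $G(x_j)=\beta_j+O(\varepsilon)$ and
\[
|G(x_j+T_jX)|^2=|\alpha_j|^2f_j(X-Z_j)+O(\varepsilon)\quad\text{in }C^2(|X|\le2r).
\]
For small $\varepsilon$, this function has Hessian at most $-bI/2$, and its gradient at $Z_j$ is $O(\varepsilon)$. Its maximizer $X_j$ on $|X|\le2r$ is therefore unique, depends continuously on the parameters, and satisfies $|X_j-Z_j|=O(\varepsilon)$. Hence
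\[
(Z_j,\beta_j)_j\mapsto\big(Z_j-X_j,\ \beta_j-G(x_j)+\varsigma_j\big)_j
\]
maps the convex set \eqref{eq:box} continuously into itself. Brouwer's theorem gives a fixed point, at which $X_j=0$ and $G(x_j)=\varsigma_j$. Thus $|G|<1$ on $E_j\setminus\{x_j\}$. On $K\setminus\bigcup_jE_j$, conditions (b) and (c) give $|G|\le1-b+O(\sqrt\varepsilon)<1$.
\end{proof}

By a \emph{solution} we now mean a real or complex function which is smooth and satisfies $Lh=0$ near $\overline\Omega$. Solutions can be used as rows of $\CC$, by the classical Runge argument \cite{Lax}.

\begin{lemma}\label{lem:runge}
Every real solution $h$ is a limit in $C^2(K')$ of functions $h_c$. If $\Gamma=\partial\Omega$, then $h=h_c$ with $c=\sigma\nabla h\cdot\nn$.
\end{lemma}

\begin{proof}
The second claim follows from uniqueness in \eqref{eq:pde}. For the first, take an open set $\Omega'$ with $K'\subset\Omega'\Subset\Omega$. By interior regularity it suffices to approximate in $L^2(\Omega')$.

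Let $f\in L^2(\Omega')$ be orthogonal to all $h_c$, and let $u$ solve \eqref{eq:pde} with source $f$. Green's formula gives $u|_\Gamma=0$. The extension of $u$ by zero across $\Gamma$ is then locally a weak solution of $Lu=0$. By unique continuation \cite[Chapter VIII]{Hor} and the connectedness of $\partial\Omega$, $u$ vanishes near all of $\partial\Omega$. Hence $\int fh=0$.
\end{proof}

Let $\Sp$ be the unit sphere of $\R^{d-1}$ if $d\ge3$, and let $\Sp=\{1\}$ if $d=2$. We write $d\omega$ for the uniform probability measure on $\Sp$. The next result supplies the peaks.

\begin{proposition}\label{prop:peaks}
There are $b,r\in(0,1/3)$ and $C_0\ge1$ such that, for every $\varepsilon>0$ and all sufficiently small $\delta$, the following objects exist for some $\lambda\in[1,C_\varepsilon\Lambda(\delta)]$.
\begin{enumerate}[(i)]
\item Solutions $h_{z,\omega}$, depending continuously in $C^2(\overline\Omega)$ on $(z,\omega)\in\overline\Omega\times\Sp$, with norms at most $e^{C\lambda}$, such that
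\begin{equation}\label{eq:w0}
w_0(x)=\Big(\lambda^{d/2}\int_\Omega\int_\Sp|h_{z,\omega}(x)|^2\,d\omega\,dz\Big)^{1/2}
\end{equation}
satisfies $c\le w_0\le e^{C\lambda}$ on $K'$.
\item Solutions $H_z\in C^2(\overline\Omega)$, matrices $T_z$ and vectors $k_z$, continuous in $z\in K'$, such that for all $\delta$-separated points $x_j\in K$ the assumptions of Lemma \ref{lem:certificate} hold, for the given $\varepsilon$, with
\[
T_j=T_{x_j},\qquad k_j=k_{x_j},\qquad P_{j,Z}=H_{x_j+T_jZ}/w_0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:peaks}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\varepsilon_1$ be the number which Lemma \ref{lem:certificate} assigns to $(b/2,r,2C_0)$. Apply Proposition \ref{prop:peaks} with $\varepsilon=\varepsilon_1/2$, and fix $\delta$. We have $s\le C\delta^{-d}$, and $T_z$ and $k_z$ are bounded. Consequently, Lemma \ref{lem:certificate} remains applicable to all separated configurations after any sufficiently small change of $w_0$ and $H_z$ in $C^2(K')$ which is uniform and continuous in $z$.

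Use a fine partition of unity in $z$ and Lemma \ref{lem:runge} to replace $H_z$ by a continuous family in the complex span of finitely many functions $h_c$. Next, approximate the integral in \eqref{eq:w0} by a Riemann sum, split its terms into real and imaginary parts, and apply Lemma \ref{lem:runge} again. This approximates $w_0^2$ in $C^2(K')$ by a finite sum of squares of functions $h_c$. As rows of $\CC$ we take the latter functions, together with the former ones multiplied by a very small positive number.

The weight \eqref{eq:w} is now as close to $w_0$ as we wish, which gives (ii). If $\Gamma=\partial\Omega$, no Runge approximation is needed, and $\|\BB\|^2\le\sum_i\|c_i\|^2\le e^{C\lambda}$. This gives (iii).

Let $\mu^*=\sum_j\mu_j\delta_{x_j}$ be $\delta$-separated, with all $\mu_j\neq0$. For any signs, take $G$ from Lemma \ref{lem:certificate}. Then $h=\re(wG)$ is a real combination of the rows, so for some $\cc\in\R^p$,
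\begin{equation}\label{eq:certificate}
h(x)=\cc\cdot\CC\delta_x,\qquad h(x_j)=\varsigma_jw(x_j),\qquad |h|<w\ \text{ on }K\setminus\{x_1,\dots,x_s\}.
\end{equation}
Since the sign vectors span $\R^s$, the vectors $\CC\delta_{x_j}$ are linearly independent. Choose $\varsigma_j=\operatorname{sgn}\mu_j$. If $\CC\mu=\CC\mu^*$, then
\[
\|\mu^*\|_w=\int h\,d\mu^*=\int h\,d\mu\le\|\mu\|_w .
\]
Equality forces $\mu$ to be supported in $\{x_1,\dots,x_s\}$, and then $\mu=\mu^*$ by linear independence.
\end{proof}

We turn to the lower bound. A solution which grows at rate $\lambda$ may oscillate with frequency $\lambda$. The following inequality of Bernstein type says that it oscillates much more slowly in the direction of growth.

\begin{lemma}\label{lem:bernstein}
Let $e$ be a unit vector, let $\lambda\ge2$ and put $\Phi(y)=e\cdot y+2|y|^2$. Assume that $h$ is real and that
\[
Lh=0,\qquad |h(y)|\le \exp\big(\lambda(e\cdot y+|y|^2)\big)\qquad\text{for }|y|<1 .
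\]
Then $v=\exp(-\lambda\Phi)h$ satisfies, for $|y|\le r_1$,
\[
|\sigma\nabla\Phi\cdot\nabla v|\le
\begin{cases}C\sqrt\lambda,&d=2,\\ C\sqrt{\lambda\log\lambda},&d\ge3.\end{cases}
\]
The constants $r_1>0$ and $C$ depend only on $d$, the ellipticity constant, and bounds for the coefficients and their derivatives in the unit ball.
\end{lemma}

\begin{proof}
See Appendix \ref{app:bernstein}.
\end{proof}

The weight in Theorem \ref{thm:lower} need not be differentiable. We therefore touch its logarithm from above by a paraboloid, as in the theory of viscosity solutions.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Give $C(K)$ the norm $\max_K|f|/w$. By \eqref{eq:reciprocity} and the Hahn--Banach theorem, the minimum in \eqref{eq:bp} equals $\sup\{\int h_c\,d\mu^*:|h_c|\le w\text{ on }K\}$. For $\mu^*=\delta_x-\delta_{x'}$ with $|x-x'|=\delta$, this number is $w(x)+w(x')$ by assumption. A nearly optimal $h=h_c$ thus satisfies
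\begin{equation}\label{eq:signchange}
|h|\le w\ \text{ on }K,\qquad h(x)\ge w(x)/2,\qquad h(x')<0 .
\end{equation}

After a translation, $K$ contains a ball $|x|\le2\rho_0$ with $\rho_0\le1$, and we take $\delta_0\le\rho_0$. Put
\[
\mathcal L=1+\log\cond(w),\qquad\lambda_0=4\mathcal L/\rho_0^2 .
\]
The maximum of $\log w(x)-\lambda_0|x|^2$ over this ball is attained at a point $x_0$ with $\rho:=2|x_0|<\rho_0$. Normalize so that $w(x_0)=1$. Then
\begin{equation}\label{eq:touch}
w(x_0+y)\le\exp\big(\lambda_0(2x_0\cdot y+|y|^2)\big),\qquad|y|\le\rho_0 .
\end{equation}
Set $\lambda=\lambda_0\rho^2\le4\mathcal L$. We apply \eqref{eq:signchange} with $x=x_0$.

\smallskip\noindent\textbf{Case 1: $\lambda<2$.}
Choose any $x'$ at distance $\delta$ from $x_0$. By \eqref{eq:touch}, $|h|\le e^3$ within distance $\lambda_0^{-1/2}$ of $x_0$. Interior estimates give $|\nabla h|\le C\sqrt{\lambda_0}$ within half that distance. So \eqref{eq:signchange} implies $\delta\ge c\lambda_0^{-1/2}$.

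\smallskip\noindent\textbf{Case 2: $\lambda\ge2$.}
In the variable $Y=y/\rho$, the exponent in \eqref{eq:touch} is $\lambda(e\cdot Y+|Y|^2)$ with $e=x_0/|x_0|$. The rescaled coefficients $\sigma(x_0+\rho Y)$ and $\rho^2q(x_0+\rho Y)$ obey bounds independent of $\rho$, so Lemma \ref{lem:bernstein} applies with uniform constants.

Let $c_1$ be a small constant. If $\delta>c_1\rho$, then again $\delta\ge c\lambda_0^{-1/2}$. Otherwise, the integral curve of $\sigma\nabla\Phi$ from $Y=0$ reaches $|Y|=\delta/\rho\le r_1$ within time $C\delta/\rho$. Let $x'$ correspond to the first such point. By \eqref{eq:signchange}, $v$ drops by at least $1/2$ along this arc. Since $\sqrt\lambda/\rho=\sqrt{\lambda_0}$, the lemma gives
\[
1\le C\delta\sqrt{\lambda_0}\quad(d=2),\qquad
1\le C\delta\sqrt{\lambda_0\log(4\mathcal L)}\quad(d\ge3).
\]

In both cases, $\delta^{-2}\le C\mathcal L$ if $d=2$, and $\delta^{-2}\le C\mathcal L\log(4\mathcal L)$ if $d\ge3$. The theorem follows for small $\delta$.
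\end{proof}

\section{Discretization and noise}\label{sec:consequences}

Let $\BB$ be the operator in Theorem \ref{thm:upper}. We first return to the finite dimensional formulation in \cite{ENS}. The same $\BB$ serves for every source grid, however fine, and for all sufficiently accurate approximations of the forward operator.

\begin{corollary}\label{cor:matrix}
Let $x_1,\dots,x_n\in K$ be distinct. There is an $\varepsilon_0>0$ with the following property. Let $\tilde\AAA:\R^n\to L^2(\Gamma)$ be linear with $\|\tilde\AAA\ee_i-\AAA\delta_{x_i}\|\le\varepsilon_0$ for all $i$, and put $w_i=\|\BB\tilde\AAA\ee_i\|_2$. Then every $\xx^*$ supported on $\delta$-separated grid points is the unique solution of \eqref{eq:discrete} with forward operator $\tilde\AAA$.
\end{corollary}

\begin{proof}
There are finitely many signed supports. For each of them, the equations for $\cc$ in \eqref{eq:certificate} have full row rank. After a small change of the columns and weights, they are therefore solved by a vector close to $\cc$. The linear independence and the finitely many strict inequalities persist. The last step in the proof of Theorem \ref{thm:upper} now applies.
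\end{proof}

The certificate also controls the regularized problem, by the standard argument of \cite{BO}.

\begin{corollary}
Let $\mu^*$ be $\delta$-separated, with $h$ and $\cc$ as in \eqref{eq:certificate} for its signs, and let $y=\AAA\mu^*+\eta$. Every minimizer $\mu_\alpha$ of $\frac12\|\CC\mu-\BB y\|_2^2+\alpha\|\mu\|_w$ satisfies
\[
\int_K(w-|h|)\,d|\mu_\alpha|\le\frac{\|\BB\eta-\alpha\cc\|_2^2}{2\alpha}.
\]
If $\alpha\to0$ and $\|\eta\|^2/\alpha\to0$, then $\mu_\alpha\to\mu^*$ in the weak-$*$ sense.
\end{corollary}

\begin{proof}
Put $\mathbf r=\CC\mu_\alpha-\BB y$. Comparison with $\mu^*$ gives
\[
\tfrac12\|\mathbf r\|_2^2+\alpha\|\mu_\alpha\|_w\le\tfrac12\|\BB\eta\|_2^2+\alpha\|\mu^*\|_w .
\]
Insert $\|\mu^*\|_w=\int h\,d\mu_\alpha-\cc\cdot(\mathbf r+\BB\eta)$ and maximize over $\mathbf r$ to get the estimate. The same inequality shows that $\mu_\alpha$ stays bounded, and that every weak-$*$ limit point $\mu$ satisfies $\CC\mu=\CC\mu^*$ and $\|\mu\|_w\le\|\mu^*\|_w$. By Theorem \ref{thm:upper}, $\mu=\mu^*$.
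\end{proof}

\section{Summary}

For elliptic source problems with smooth coefficients, one weighting operator recovers all $\delta$-separated sources and sinks. The logarithm of the condition number of its weights has order $\delta^{-2}$ for $d=2$ and $\delta^{-2}/\log(1/\delta)$ for $d\ge3$. These orders cannot be improved. In this sense, nothing is lost by using weights of the form proposed in \cite{ENS}.

The results are asymptotic, and we have not tested the operators numerically. We have not estimated the number of rows of $\BB$, its norm for partial data, or the accuracy $\varepsilon_0$ in Corollary \ref{cor:matrix}. It would be interesting to know whether the same law holds for discontinuous conductivities, such as those in layered head models.

\appendix

\section{Proof of Proposition \ref{prop:peaks}}\label{app:peaks}

We construct approximate solutions concentrated at a point, in the manner of \cite[Chapter VI]{Hor}, and correct them with a weighted $L^2$ estimate. The same scheme produces peak sections in complex geometry \cite{Tian}. The logarithmic gain for $d\ge3$ comes from Step 5. All estimates are uniform in the parameters, and $o(1)$ refers to $\lambda\to\infty$.

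Let $\mathcal B$ be an open ball containing the $2$-neighborhood of $\Omega$, and let $\varphi(x)=\exp(\gamma\,\ee_1\cdot x)$. We use the classical Carleman estimate \cite[Chapter VIII]{Hor}: for every sufficiently large fixed $\gamma$, and all sufficiently large $\lambda$,
\[
\lambda^{3/2}\|e^{\lambda\varphi}f\|_{L^2}\le C\|e^{\lambda\varphi}Lf\|_{L^2},\qquad f\in C_c^\infty(\mathcal B).
\]
Since $L$ is formally self-adjoint, duality gives a linear operator $\mathcal R_\lambda$ on $L^2(\mathcal B)$ with
\begin{equation}\label{eq:solve}
L\mathcal R_\lambda f=f,\qquad\|e^{-\lambda\varphi}\mathcal R_\lambda f\|_{L^2}\le C\|e^{-\lambda\varphi}f\|_{L^2}.
\end{equation}

\subsubsection*{Step 1: The phase}
Let $z\in\overline\Omega$ and $y=x-z$. Apply the Gram--Schmidt process to $\ee_1,\dots,\ee_d$ in the inner product $\sigma(z)\xi\cdot\xi'$. After scaling, we get orthogonal vectors $\ee_1,\xi_2(z),\dots,\xi_d(z)$ of equal length in this inner product. For $\omega=(\omega_2,\dots,\omega_d)\in\Sp$, put $\xi=\sum_k\omega_k\xi_k(z)$ and $V=\sigma(z)(\ee_1+i\xi)$. Then $V\ne0$ and $V\cdot(\ee_1+i\xi)=0$.

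Fix a large integer $M$. We seek $\theta=\theta_1+\dots+\theta_M$, with $\theta_k$ a homogeneous polynomial of degree $k$ in $y$, such that
\[
\theta_1=(\ee_1+i\xi)\cdot y,\qquad\sigma\nabla\theta\cdot\nabla\theta=O(|y|^M).
\]
The terms of degree $k-1$ prescribe $V\cdot\nabla\theta_k$ in terms of $\theta_1,\dots,\theta_{k-1}$. The operator $V\cdot\nabla$ maps the homogeneous polynomials of degree $k$ onto those of degree $k-1$, and its minimum norm right inverse is smooth in $V$. We use this inverse at every step, with one modification:
\[
\theta_2=\theta_2^0-\tfrac\gamma2|Sy|^2 .
\]
Here $\theta_2^0$ is the minimum norm choice, which does not depend on $\gamma$, and $S$ is the orthogonal projection onto $\{\re V,\im V\}^\perp$. The extra term is annihilated by $V\cdot\nabla$.

Define
\[
\psi=\varphi(z)\big(\gamma\theta+\tfrac14\gamma^2\theta^2\big),\qquad\Psi=\psi-\varphi+\varphi(z).
\]
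Then $\sigma\nabla\psi\cdot\nabla\psi=O(|y|^M)$, and Taylor's formula gives
\[
\frac{\re\Psi}{\varphi(z)}=-\frac{\gamma^2}4\Big((\ee_1\cdot y)^2+(\xi\cdot y)^2+2|Sy|^2\Big)+\gamma\re\theta_2^0+O(|y|^3).
\]
The quadratic form in parentheses is positive definite. Indeed, if $Sy=0$, then $y$ is a combination of $\sigma(z)\ee_1$ and $\sigma(z)\xi$, whose coefficients are determined by $\ee_1\cdot y$ and $\xi\cdot y$. By compactness we can fix $\gamma$ large, and then $r_0<\min\{1,\operatorname{dist}(K',\partial\Omega)\}$, such that
\begin{equation}\label{eq:decay}
\re\Psi\le-c_0|y|^2\qquad\text{for }|y|\le r_0 .
\end{equation}
With $\eta_k(z)=\gamma\varphi(z)\xi_k(z)$, introduce the linear coordinates $t=\nabla\varphi(z)\cdot y$ and $y'=(\eta_k(z)\cdot y)_{k=2}^d$. Then
\begin{equation}\label{eq:linear}
\psi=t+i\omega\cdot y'+O(|y|^2),\qquad\Psi=i\omega\cdot y'+O(|y|^2),
\end{equation}
where the remainders are smooth in $(z,\omega,y)$.

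\subsubsection*{Step 2: Exact solutions}
Put $\kappa=\sqrt\lambda$ if $d=2$, and $\kappa=\sqrt{c_*\lambda\log\lambda}$ if $d\ge3$. By \eqref{eq:decay} and $|\psi|\le C|y|$, we can fix $c_*>0$ so small that, for large $\lambda$ and $|y|\le r_0$,
\begin{equation}\label{eq:loss}
|e^{\lambda\Psi}|\,e^{\kappa|\psi|}\le e^{C\kappa^2/\lambda}e^{-c_0\lambda|y|^2/2}\le\lambda^{1/100}e^{-c_0\lambda|y|^2/2}.
\end{equation}
Let $\tau=\lambda+i\kappa\nu$ with $\nu\in[-1,1]$. With $\mathcal Ta=2\sigma\nabla\psi\cdot\nabla a+\dv(\sigma\nabla\psi)a$, we have
\[
L(e^{\tau\psi}a)=e^{\tau\psi}\big(-\tau^2(\sigma\nabla\psi\cdot\nabla\psi)a-\tau\mathcal Ta+La\big).
\]
Solving degree by degree as in Step 1, we find polynomials $a_0,\dots,a_M$, smooth in $(z,\omega)$, with
\[
a_0(z)=1,\qquad\mathcal Ta_0=O(|y|^M),\qquad\mathcal Ta_k=La_{k-1}+O(|y|^M).
\]
Put $a=\sum_k\tau^{-k}a_k$ and $\tilde h=e^{\lambda\varphi(z)}\chi(y)e^{\tau\psi}a$. The cutoff $0\le\chi\le1$ is supported in $|y|<r_0$ and equals one near zero. By \eqref{eq:loss}, $e^{-\lambda\varphi}L\tilde h=O(\lambda^{4-M/2})$ in $C^1(\mathcal B)$.

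The function $h_{z,\omega,\nu}=\tilde h-\mathcal R_\lambda L\tilde h$ is a solution. On balls of radius $1/\lambda$, the weight $e^{\lambda\varphi}$ varies by a bounded factor. Hence \eqref{eq:solve} and interior Schauder estimates on such balls show that $e^{-\lambda\varphi}\mathcal R_\lambda L\tilde h=O(\lambda^{6+d/2-M/2})$ in $C^2(\overline\Omega)$. With $M=3d+18$ we obtain
\begin{equation}\label{eq:beam}
e^{-\lambda\varphi}h_{z,\omega,\nu}=\chi\,e^{\lambda\Psi+i\kappa\nu\psi}a+O(\lambda^{-d-3})\quad\text{in }C^2(\overline\Omega).
\end{equation}
Since $\mathcal R_\lambda$ is linear, the same estimates show that $h_{z,\omega,\nu}$ depends continuously on the parameters in $C^2(\overline\Omega)$.

\subsubsection*{Step 3: The weight}
Take $h_{z,\omega}=h_{z,\omega,0}$ in \eqref{eq:w0} and write $w_0=e^{\lambda\varphi}m$. For $x\in K'$, the substitution $z=x-\zeta/\sqrt\lambda$ gives
\[
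m(x)^2=\int_{\R^d}\int_\Sp\chi^2e^{2\lambda\re\Psi}|a|^2\,d\omega\,d\zeta+o(1)\quad\text{in }C^2(K').
\]
For fixed $\zeta$, the vector $y=\zeta/\sqrt\lambda$ is fixed, so derivatives in $x$ act only on the parameter $z$. These derivatives of $\re\Psi$ are $O(|y|^2)$, because $\re\Psi$ vanishes to second order at $y=0$ for every $z$. The integrand and its first two $x$-derivatives are thus bounded by $C(1+|\zeta|)^4e^{-2c_0|\zeta|^2}$. The integrand is also bounded below for $|\zeta|\le1$. Therefore
\begin{equation}\label{eq:m}
m\ge c\ \text{ on }K',\qquad\|m\|_{C^2(K')}\le C .
\end{equation}
This proves the estimates in (i).

Below we write $P_z=H_z/w_0$. The seminorm $\|\cdot\|_{(x_0)}$ is that of Lemma \ref{lem:certificate}, formed with $x_0\in K$, $T_{x_0}$ and $k_{x_0}$. We also put $D=\kappa|z-x_0|$.

\subsubsection*{Step 4: Peaks in the plane}
Let $d=2$, and choose
\[
H_z=m(z)h_{z,1},\qquad T_z=\lambda^{-1/2}I,\qquad k_z=\sqrt\lambda\,\eta_2(z).
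\]
At $x=x_0+X/\sqrt\lambda$, $|X|\le1$, the exponent $\lambda\Psi-ik_{x_0}\cdot X$ has $X$-gradient $O(1+D)$ and bounded $X$-Hessian. This follows from \eqref{eq:linear} and the smoothness of $\eta_2$. With \eqref{eq:decay}, \eqref{eq:beam} and \eqref{eq:m}, we get
\begin{equation}\label{eq:tail2}
\|P_z\|_{(x_0)}\le Ce^{-cD^2}+C\lambda^{-d-2}.
\end{equation}

If $z=x_0+Z/\sqrt\lambda$ with $|Z|\le1$, then $|P_z|^2=f(X-Z)+o(1)$ in $C^2(|X|\le1)$. Here $f(X)=\exp(QX\cdot X)$, and $Q$ is the Hessian at $y=0$ of $\re\Psi$ for the center $x_0$. Since $-CI\le Q\le-2c_0I$, condition (a) holds for suitable fixed $r,b,C_0$ and large $\lambda$. Finally,
\[
|P_z(x)|\le(1+C|y|+C/\lambda)e^{-c_0\lambda|y|^2}+o(1).
\]
If $z=x_j+T_jZ$, $|Z|\le r$ and $x\notin E_j$, then $|y|\ge r/\sqrt\lambda$. This gives (b), after decreasing $b$.

\subsubsection*{Step 5: Narrower peaks in higher dimensions}
Let $d\ge3$. Now $\lambda/\kappa^2\to0$ and $\kappa/\lambda\to0$. Take a smooth even probability density $\hat g$ supported in $[-1,1]$, and put $g(\zeta)=\int\hat g(\nu)e^{i\nu\zeta}d\nu$ for $\zeta\in\mathbb C$. The function $g$ and its derivatives are bounded by $e^{|\im\zeta|}$, and they decrease faster than any power in horizontal strips. Define
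\[
H_z=m(z)\int_\Sp\int\hat g(\nu)h_{z,\omega,\nu}\,d\nu\,d\omega,\qquad
T_z^{-1}y=(\kappa t,\lambda y'),\qquad k_z=0 .
\]
Note that $\|T_z\|\le C/\kappa$. We will use the estimate
\begin{equation}\label{eq:vdc}
\Big|\int_\Sp e^{i\omega\cdot Y'}f(\omega)\,d\omega\Big|\le C|Y'|^{-1/2}\|f\|_{C^1(\Sp)},
\end{equation}
which follows from van der Corput's lemma \cite[Chapter VIII]{Stein} in the polar angle. This is where $d\ge3$ is needed.

\smallskip\noindent\emph{Tails.} We claim that
\begin{equation}\label{eq:tail3}
\|P_z\|_{(x_0)}\le C(1+D)^{-d-1}+C\lambda^{-1/5}\,\mathbf 1_{\{|z-x_0|\le\lambda^{-1/2}\log\lambda\}}+C\lambda^{-d-2}.
\end{equation}
Let $x=x_0+T_{x_0}X$ with $|X|\le1$. If $|z-x_0|>\lambda^{-1/2}\log\lambda$, then $|y|\ge\frac12\lambda^{-1/2}\log\lambda$, and the claim follows from \eqref{eq:loss} and \eqref{eq:beam}. Otherwise, $D$, $\kappa|y|$ and $\lambda|y|^2$ are bounded by powers of $\log\lambda$, and $\chi=1$. From \eqref{eq:linear},
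\[
\nabla\Psi(x)=i\sum_k\omega_k\eta_k(x_0)+O\big((1+D)/\kappa\big).
\]
By the definition of $T_{x_0}$, it follows that
\begin{equation}\label{eq:derivatives}
\begin{aligned}
\nabla_X(\lambda\Psi)&=i(0,\omega)+O\big((1+D)\lambda/\kappa^2\big),&\qquad\nabla_X^2(\lambda\Psi)&=O(\lambda/\kappa^2),\\
\nabla_X(\kappa\psi)&=\ee_1+o(1),&\nabla_X^2(\kappa\psi)&=o(1).
\end{aligned}
\end{equation}
These bounds hold in $C^1(\Sp)$ as functions of $\omega$. By \eqref{eq:loss}, replacing $a$ by $a_0$ and dropping the remainder in \eqref{eq:beam} changes $P_z$ by $O(\lambda^{-1/2})$ in the seminorm. What remains is
\begin{equation}\label{eq:mainterm}
\frac{m(z)}{m(x)}\int_\Sp e^{\lambda\Psi}g(\kappa\psi)a_0\,d\omega .
\end{equation}
Its $X$-derivatives of order at most two are sums of terms
\begin{equation}\label{eq:terms}
\int_\Sp e^{\lambda\Psi}g^{(k)}(\kappa\psi)\,\beta(\omega)\,d\omega,\qquad k\le2,\quad\|\beta\|_{C^1(\Sp)}\le C(1+D)^2 .
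\end{equation}

Suppose that $|y'|\le1/\kappa$. Since $\kappa|y|^2=o(1)$, we have $|\im\kappa\psi|\le2$ and $|\re\kappa\psi|\ge cD-C$. The decay of $g^{(k)}$ and $|e^{\lambda\Psi}|\le1$ show that \eqref{eq:terms} is $O((1+D)^{-d-1})$.

Suppose instead that $|y'|>1/\kappa$. Write the integrand as $e^{i\lambda\omega\cdot y'}f(\omega)$. The $\omega$-derivatives of $\lambda(\Psi-i\omega\cdot y')$ and $\kappa\psi$ are $O(\lambda|y|^2)$ and $O(\kappa|y|)$, respectively. Hence \eqref{eq:loss} gives $\|f\|_{C^1}\le\lambda^{1/100}(\log\lambda)^C$. By \eqref{eq:vdc}, the integral is at most
\[
C(\kappa/\lambda)^{1/2}\lambda^{1/100}(\log\lambda)^C\le C\lambda^{-1/5}.
\]
This proves \eqref{eq:tail3}.

\smallskip\noindent\emph{Condition (a).} For $X=(X_1,X')\in\R\times\R^{d-1}$, put
\[
F(X)=g(X_1)\int_\Sp e^{i\omega\cdot X'}d\omega .
\]
The function $|F|^2$ has a nondegenerate maximum, equal to one, at the origin. It is smaller than one elsewhere and tends to zero at infinity. Fix $r$ so that its Hessian is negative definite on $|X|\le3r$.

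Let $z=x_0+T_{x_0}Z$ with $|Z|\le r$. The frames $(\nabla\varphi,\eta_2,\dots,\eta_d)$ at $z$ and $x_0$ differ by $O(1/\kappa)$, so
\begin{equation}\label{eq:charts}
T_z^{-1}T_{x_0}=I+O(\lambda/\kappa^2)=I+o(1).
\end{equation}
By \eqref{eq:linear}, \eqref{eq:derivatives} and \eqref{eq:charts},
\[
\lambda\Psi=i\omega\cdot(X-Z)'+o(1),\qquad\kappa\psi=(X-Z)_1+o(1)\qquad\text{in }C^2(|X|\le1).
\]
Now \eqref{eq:m} and \eqref{eq:mainterm} give $P_z(x_0+T_{x_0}X)=F(X-Z)+o(1)$ in the same norm. So (a) holds with $f_j=|F|^2$.

\smallskip\noindent\emph{Condition (b).} Let $z=x_j+T_jZ$ with $|Z|\le r$, and let $x\in K\setminus E_j$. By \eqref{eq:charts}, $Y=T_z^{-1}y$ satisfies $|Y|\ge r/2$. If $\kappa|y|$ exceeds a large constant $C_1$, then \eqref{eq:tail3} with $x_0=x$ gives $|P_z(x)|\le1/2$. If $\kappa|y|\le C_1$, then $\lambda|y|^2=o(1)$ and
\[
P_z(x)=\int_\Sp e^{i\omega\cdot Y'}g(Y_1+i\kappa\,\omega\cdot y')\,d\omega+o(1).
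\]
The amplitude is bounded in $C^1(\Sp)$. By \eqref{eq:vdc}, $|P_z(x)|\le1/2$ if $|Y'|$ exceeds a constant $C_2$. If $|Y'|\le C_2$, then $\kappa y'=o(1)$ and $P_z(x)=F(Y)+o(1)$. Since $\sup_{|Y|\ge r/2}|F|<1$, condition (b) holds for a fixed $b>0$.

\subsubsection*{Step 6: The choice of $\lambda$}
The constants $b,r,C_0$ are now fixed, and they do not depend on $\varepsilon$. Let $R$ be large and determine $\lambda$ from $\kappa=R/\delta$. Then $\lambda\to\infty$ as $\delta\to0$, and $\lambda\le C_R\Lambda(\delta)$.

Let $x_0\in K$, and let $x_j$ be a source nearest to $x_0$. The other sources are $\delta$-separated and at distance at least $\delta/2$ from $x_0$. The centers $z_i=x_i+T_iZ_i$ satisfy $|z_i-x_i|\le C/\kappa$. There are at most $C\lambda^d$ of them, and at most $(\log\lambda)^C$ lie within distance $\lambda^{-1/2}\log\lambda$ of $x_0$. Summing \eqref{eq:tail2} or \eqref{eq:tail3} gives
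\[
\sum_{i\ne j}\|P_{z_i}\|_{(x_0)}\le CR^{-d-1}+o(1).
\]
We choose first $R$ and then $\delta$ so that this is at most $\varepsilon$. Taking $x_0=x_j$ gives the first part of (c), and arbitrary $x_0$ gives the second. \qed

\section{Proof of Lemma \ref{lem:bernstein}}\label{app:bernstein}

For bounded $\lambda$ the claim is an interior gradient estimate, so let $\lambda$ be large. Near the origin, choose coordinates $(t,x')$, centered there, such that $t=\Phi$ and $x'$ is constant along the integral curves of $\sigma\nabla\Phi$. This vector field is then a bounded multiple of $\partial_t$, so it suffices to estimate $\partial_tv$.

Since $\sigma\nabla t\cdot\nabla x_k'=0$, the equation has no mixed second derivatives in $t$ and $x'$. After division by a nonvanishing smooth function, it reads $\mathcal Pv=0$ with
\[
\mathcal P=(\partial_t+\lambda)^2+\sum_{k,l}\partial_{x_k'}\beta_{kl}\partial_{x_l'}+\mathcal P_1 .
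\]
Here $(\beta_{kl})$ is real, symmetric and uniformly positive definite. The operator $\mathcal P_1$ is a combination of $1$, $\lambda$ and first derivatives, with smooth coefficients.

Extend the coefficients to $\R^d$, preserving these properties, so that they are constant outside a compact set. Multiply $v$ by a cutoff which equals one near the origin, and keep the name $v$. We have $|v|\le e^{-\lambda|y|^2}$. Interior estimates on balls of radius $1/\lambda$ give
\begin{equation}\label{eq:vbounds}
|\partial^\alpha v|\le C_\alpha\lambda^{|\alpha|}e^{-c\lambda(t^2+|x'|^2)},\qquad\|\mathcal Pv\|_{H^k}\le C_ke^{-c\lambda}
\end{equation}
for all $\alpha$ and $k$. Below, $\|\cdot\|$ is the norm of $L^2(\R^d)$, and $\nu$ is the frequency dual to $t$.

\subsubsection*{Case 1: $d=2$}
Let $\mathcal P_0=(\partial_t+\lambda)^2+\beta_0^2\partial_{x'}^2$, where $\beta_0^2$ is the value of the single coefficient $\beta_{kl}$ at the origin. Assign the degree $j+|\alpha|-l/2$ to an operator $f\lambda^j\partial^\alpha$ whose smooth coefficient $f$ vanishes to order $l$ at the origin. If $\mathcal Q$ is a sum of terms of degree at most $\varrho$, then $\|\mathcal Qv\|\le C\lambda^{\varrho-1/2}$ by \eqref{eq:vbounds}.

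The operator $\mathcal P_0-\mathcal P$ has degree at most $3/2$. Whenever a derivative falls on a coefficient, the degree drops by at least $1/2$. In the identity
\[
\mathcal P_0\mathcal Q=\mathcal Q\mathcal P+\mathcal Q(\mathcal P_0-\mathcal P)+[\mathcal P_0,\mathcal Q],
\]
the last two terms thus have degree at most $\varrho+3/2$. The first is exponentially small when applied to $v$. Three applications, starting from $\mathcal Q=I$, give $\|\mathcal P_0^3v\|\le C\lambda^4$. Also, $\|v\|\le C\lambda^{-1/2}$.

The symbol of $\mathcal P_0$ at the frequency $(\nu,k)$ is
\[
(i\nu+\lambda-\beta_0k)(i\nu+\lambda+\beta_0k).
\]
Let $D(\nu,k)$ be the smaller of the moduli of the two factors. The larger one is at least $\lambda$, and $|\nu|\le D$. By Plancherel's theorem, $\|(1+D/\sqrt\lambda)^3\hat v\|\le C\lambda^{-1/2}$. Since $D$ is comparable to the distance from a set of two points in the plane, $\|(1+D/\sqrt\lambda)^{-2}\|\le C\sqrt\lambda$. The Cauchy--Schwarz inequality now yields
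\[
\|\partial_tv\|_\infty\le C\int D|\hat v|\le C\sqrt\lambda .
\]

\subsubsection*{Case 2: $d\ge3$}
Put $\nu_0=\sqrt{\lambda\log\lambda}$ and $\|f\|_*=\|(1-\lambda^{-2}\Delta)f\|$. Let $\Pi_a$ be the Fourier projection onto $\nu\ge a$. If $f\in H^2$ and $f=\Pi_{\nu_0}f$, then the imaginary part of $(\mathcal Pf,f)$ gives
\[
2\lambda\nu_0\|f\|\le\|\mathcal Pf\|+C\lambda\|f\|_* .
\]
Ellipticity gives $\|f\|_*\le C(\lambda^{-2}\|\mathcal Pf\|+\|f\|)$. Since $\nu_0$ is large and $\nu_0\le\lambda$, these combine to
\begin{equation}\label{eq:onesided}
\lambda\nu_0\|f\|_*\le C\|\mathcal Pf\| .
\end{equation}

Fix a smooth function $0\le\vartheta\le1$ which vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For $a\ge\nu_0$ and $\ell\ge\lambda^{1/4}$, let $\Theta$ be the Fourier multiplier $\vartheta((\nu-a)/\ell)$. Every coefficient of $\mathcal P$ is a constant plus a function $\beta\in C_c^\infty$. After a Fourier transform in $t$, the commutator $[\Theta,\beta]$ has a kernel bounded by
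\[
C_N\ell^{-1}(1+|\nu-\nu'|)^{-N}\qquad\text{for every }N,
\]
uniformly in $x'$. If the input frequency satisfies $\nu'<a-\ell$, the kernel vanishes unless $|\nu-\nu'|\ge\ell$. Young's inequality thus gives
\[
\|[\Theta,\beta]f\|\le C\ell^{-1}\|\Pi_{a-\ell}f\|+C_N\ell^{-N}\|f\|\qquad\text{for every }N .
\]
Apply \eqref{eq:onesided} to $\Theta v$, and use \eqref{eq:vbounds}. With a constant $C_1\ge1$ independent of $a$ and $\ell$, we obtain
\[
\|\Pi_{a+\ell}v\|_*\le\frac{C_1\lambda}{\nu_0\ell}\,\|\Pi_{a-\ell}v\|_*+C\lambda^{-d-2}.
\]
Choose $\ell=3C_1\lambda/\nu_0$, so that the factor equals $1/3$. Iterate $\lceil(d+2)\log\lambda\rceil$ times, starting from $a=\nu_0$ and $\|v\|_*\le C$. Since $\ell\log\lambda=3C_1\nu_0$, we find $\nu_1\le C\nu_0$ with $\|\Pi_{\nu_1}v\|\le C\lambda^{-d-2}$. As $v$ is real, the same bound holds for the frequencies $\nu\le-\nu_1$.

Write $v=v_1+v_2$, where $v_1$ is obtained with a fixed smooth multiplier in $\nu/\nu_1$ which equals one for $|\nu|\le\nu_1$ and vanishes for $|\nu|\ge2\nu_1$. Then $\partial_tv_1$ is the convolution in $t$ of $v$ with a kernel of $L^1$-norm $C\nu_1$. Hence
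\[
\|\partial_tv_1\|_\infty\le C\nu_1\|v\|_\infty\le C\nu_0 .
\]
For the remainder, Sobolev interpolation and \eqref{eq:vbounds} give
\[
\|\nabla v_2\|_\infty\le C\|v_2\|^{1/2}\|v_2\|_{H^{d+2}}^{1/2}\le C .
\]
Therefore $\|\partial_tv\|_\infty\le C\sqrt{\lambda\log\lambda}$. \qed

\end{document}
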